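# Beyond Finite Mixing: The Cost of Sampling the Complexity Landscape

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested neutral set estimator (NNSE) counts the binary strings of length $n$ below each of $m$ complexity thresholds. Its known guarantee of relative error $\varepsilon$ needs a lazy step, a thermalization period and $O(\gamma m^2n^a/\varepsilon^2)$ samples. Here $\gamma$ is a mixing time known only to be finite, and $n^{-a}$ is an assumed lower bound on the ratios of successive level sizes. We determine exactly when the lazy step can be dropped. We reduce the budget to $O(\gamma mn^a/\varepsilon^2)$ with no thermalization, and show that this is optimal up to logarithmic factors. For context tree weighting (CTW) with suitably spaced thresholds, we remove both unknowns: $\exp(O(\log^4n))/\varepsilon^2$ iterations suffice. For Lempel–Ziv 78 (LZ78), the ratio assumption is false, and $\exp(\Omega(n^{1/4}\log n))$ iterations are necessary for infinitely many $n$.

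## I. Introduction

For a complexity measure $K$, the distribution $P(K)$ records what fraction of the $2^n$ binary strings of length $n$ take each complexity value. Its lower tail is far too small for direct sampling. Erturk et al. [1] reach this tail with the NNSE of Jörg et al. [2], which keeps one string below each threshold and alternates bit flips with exchanges between neighboring levels.

Two theorems support the method in [1]. The first shows that the chain is ergodic if mutations are skipped with positive probability. The second assumes that successive level sizes have ratio at least $n^{-a}$. It bounds the expected maximum relative error by $\varepsilon$ after

$$T_0=O\big(\gamma[n+\log(1/\varepsilon)]\big),\qquad T=O(\gamma m^2n^a/\varepsilon^2)\tag{1}$$

thermalization and sampling steps. The original non-lazy algorithm is not covered, and no bound on $\gamma$ is given. In particular, the theory does not distinguish CTW, which converges quickly in the experiments of [1], from LZ78, which does not.

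With independent samples, the cost per level of a product estimator is classically linear in $m$ [3]. Dependence between levels makes this harder to obtain. For waste-free sequential Monte Carlo, for example, the recent bound in [4] is quadratic per level. Our treatment of the dependence uses a one-sided Bernstein bound related to those of Paulin [5], followed by dyadic chaining.

The NNSE is also a form of parallel tempering. The mixing bounds of Woodard et al. [6] and Lee and Shen [7] use randomly chosen exchanges and a fixed partition into rapidly mixing modes. The NNSE has deterministic exchanges, and no such partition is known for CTW. We nevertheless borrow the recursive transposition of [7]. We also use the idea of erasing and regrowing a solution, due to Sinclair and Jerrum [8], and Bennett's pebbling strategy [9], which is familiar from the East model [10].

### Original Contributions

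- We give a necessary and sufficient condition for ergodicity of the non-lazy NNSE (Theorem 1).
- We remove a factor $m$ from (1), eliminate thermalization, and replace $\gamma$ by a relaxation time in the leading term (Theorem 2). A lower bound shows that the leading term is sharp (Theorem 3).
- We prove an unconditional quasi-polynomial running time for CTW (Theorem 4).
- We prove a stretched-exponential lower bound for LZ78 (Theorem 5).

## II. Complexity Measures

**CTW** [11] has a finite depth $D$. We extend the past of a string by zeros. An *observation* is a bit together with the $D$ bits preceding it. For a word $s$ with $|s|\le D$, let $a_s,b_s$ count the zeros and ones observed after a past ending in $s$. Set

$$E_s=\int_0^1\frac{\theta^{a_s}(1-\theta)^{b_s}}{\pi\sqrt{\theta(1-\theta)}}\,d\theta,\qquad 
Q_s=\begin{cases}\frac12E_s+\frac12Q_{0s}Q_{1s},&|s|<D,\\ E_s,&|s|=D.\end{cases}\tag{2}$$

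The value $Q$ at the empty word is a sequential probability assignment, and $K=-\log_2Q$.

**LZ78** [12] repeatedly removes the shortest prefix that is not an earlier factor. A final repeated factor is counted. The complexity is $c\log c$, where $c$ is the number of factors.

## III. Methods

### A. The NNSE chain

Let $m\ge1$ and $\varnothing\ne V_0\subseteq\dots\subseteq V_m=\mathcal X=\{0,1\}^n$. For a complexity measure, $V_i=\{z:K(z)\le K_i\}$. Put $N_i=|V_i|$ and $\Omega=\prod_iV_i$. Let $\mu_i$ and $\mu$ be uniform on $V_i$ and $\Omega$.

An iteration acts on $x=(x_0,\dots,x_m)\in\Omega$ in two stages.

1. *Mutation.* Independently for each $i$, do nothing with probability $\eta\in[0,1)$. Otherwise flip a uniformly chosen bit of $x_i$, rejecting the flip if it leaves $V_i$. The matrix $M=\bigotimes_iM_i$ of this stage is symmetric.
2. *Sweep.* Apply $\sigma_1,\dots,\sigma_m$ in order, where $\sigma_i$ exchanges $x_{i-1}$ and $x_i$ if $x_i\in V_{i-1}$. The sweep $\sigma$ is a permutation of $\Omega$.

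The decision made by $\sigma_i$ depends only on the value of $x_i$ before the sweep. With $Sf=f\circ\sigma$, the transition matrix is $P=MS$, and it preserves $\mu$. As in the accuracy theorem of [1], initial states are fully populated.

### B. Estimates and time scales

For $i<m$ let $r_i=N_i/N_{i+1}$. Discard $T_0$ iterations, and let $\widehat r_i$ be the fraction of the next $T$ in which $x_{i+1}\in V_i$. Define

$$\widehat N_i=2^n\prod_{j=i}^{m-1}\widehat r_j,\qquad 
\mathcal E=\max_i\left|\frac{\widehat N_i}{N_i}-1\right|,\qquad 
\Lambda=\sum_{i<m}\Big(\frac1{r_i}-1\Big).$$

Norms and inner products on $\Omega$ are those of $L^2(\mu)$, and $\|\cdot\|_0$ is the operator norm on mean-zero functions. With $d(t)=\max_x\|P^t(x,\cdot)-\mu\|_{\rm TV}$, the mixing and relaxation times are

$$\gamma=\min\{t:d(t)\le1/8\},\qquad \tau=\min\{t:\|P^t\|_0\le1/2\}.$$

They satisfy

$$\tau\le2\gamma,\qquad \gamma=O(\tau mn).\tag{3}$$

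Indeed, $2d(t)$ is submultiplicative [13], so $f\mapsto P^{2\gamma}f-\mathbb E_\mu f$ has norm at most $1/16$ on $L^\infty$. Its norm on $L^1$ is at most $2$, and Riesz–Thorin interpolation gives the first bound. The second follows from $2d(t)\le|\Omega|^{1/2}\|P^t\|_0$.

### C. Regular code lengths

Take a probability distribution on $\mathcal X$, and let $2^{-K(u)}$ be the probability of the prefix $u$. Write $z|_t$ for the first $t$ bits of $z$, and $z*_ty$ for $z|_t$ followed by the last $n-t$ bits of $y$. For $\Delta\ge\log_2(2n)$, we call $K$ *$\Delta$-regular* if the following hold.

- **(R1)** $K(u)\le|u|+\Delta$ for every prefix $u$, and appending a bit raises $K$ by at most $\Delta$.
- **(R2)** Any two strings have a common *padding* $p\in\mathcal X$. This means that if $z$ is either of them, then $K(z*_tp)\le K(z|_t)+\Delta$ for $0\le t\le n$.
- **(R3)** For each $z\in\mathcal X$, at least three quarters of all $y\in\mathcal X$ satisfy $|K(z*_ty)-K(z*_{t-1}y)|\le\Delta$ for $1\le t\le n$.

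Thresholds are *admissible* if $m\ge2$, $V_0\ne\varnothing$ and

$$K_0\le2\Delta,\qquad \Delta\le K_i-K_{i-1}\le3\Delta,\qquad K_{m-1}\le n-1,\qquad K_m=n+\Delta.$$

By (R1), $V_m=\mathcal X$. If $n\ge2\Delta+1$, one admissible choice starts at the minimum of $K$ on $\mathcal X$, takes steps of $\Delta$ while at most $n-1$, and ends with $K_m$.

## IV. Results

### A. Ergodicity without the lazy step

**Theorem 1.** *The NNSE with $\eta=0$ is irreducible and aperiodic if and only if some level $V_i\ne\mathcal X$ contains two strings at Hamming distance one.*

It is enough, for instance, that one threshold admits $0\cdots00$ and $0\cdots01$ without admitting every string. The proof is in Appendix A.

### B. The sample budget

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $P$ be ergodic and $0<\varepsilon<1$. Then $\mathbb E\mathcal E\le\varepsilon$ from every initial state in $\Omega$, under either of the budgets*

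$$\text{(i)}\quad T_0\ge C\gamma\Big[n+\log\frac1\varepsilon\Big],\qquad T\ge\frac{C\tau\Lambda}{\varepsilon^2};$$

$$\text{(ii)}\quad T_0\ge0,\qquad T\ge C\Big[\frac{\tau\Lambda}{\varepsilon^2}+\frac{\gamma(\Lambda+m)}{\varepsilon}\Big].$$

If $r_i\ge n^{-a}$, then $\Lambda+m\le mn^a$, so (1) improves to

$$T_0=0,\qquad T=O(\gamma mn^a/\varepsilon^2).\tag{4}$$

If every $r_i\ge1/2$, then $\Lambda\le\sum_i\log_2(1/r_i)\le n$. Budget (i) then needs only $O(\tau n/\varepsilon^2)$ samples, however many levels there are.

**Theorem 3.** *Let $n\ge2$, $b\ge1$ and $m\ge1$ be integers with $mb\le n$, and let $\eta=1/2$. Let $V_i$ consist of the strings beginning with $(m-i)b$ zeros. Then $r_i=2^{-b}$, $\tau\le n$ and $\gamma=O(n\log n)$. For every initial state and every $T_0$,*

$$\liminf_{T\to\infty}\sqrt T\;\mathbb E\mathcal E\ge\frac1{13}\sqrt{\frac{n\Lambda}{b}}.$$

With $b=1$, the term $\tau\Lambda/\varepsilon^2$ is therefore optimal up to a constant as $\varepsilon\to0$. With $b=\lfloor a\log_2n\rfloor$ and fixed $a>0$, the budget (4) is optimal up to a factor $O(\log^2n)$. Both theorems are proved in Appendix B.

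### C. An unconditional guarantee for CTW

**Theorem 4.** *Fix $0\le\eta<1$. For a $\Delta$-regular measure with admissible thresholds,*

$$r_i\ge2^{-6\Delta},\qquad \gamma\le2^{O(\Delta\log n)}.$$

*CTW of any depth $D\ge2\lceil\log_2(n+1)\rceil+1$ is $\Delta$-regular with $\Delta=O(\log^3n)$. With admissible thresholds for this $\Delta$, it therefore achieves $\mathbb E\mathcal E\le\varepsilon$ from every initial state in $\Omega$ using*

$$T_0=0,\qquad T=\exp\big(O(\log^4n)\big)/\varepsilon^2.$$

*The implied constants depend only on $\eta$.*

The case $\eta=0$ is included. Appendix C proves the mixing bound, and Appendix D verifies regularity.

### D. An obstruction for LZ78

**Theorem 5.** *Let $n=k(k+1)/2$ with $k\ge15$, and put $s=\lfloor\sqrt{k+1}\rfloor$. Take any LZ78 thresholds for which $V_0$ is the set of strings of minimum complexity. Then $r_j\le2^{s-1}/s!$ for some $j$. For any $\eta$ and $T_0$, a guarantee of $\mathbb E\mathcal E\le1/2$ from every initial state, or even from stationarity, requires*

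$$T\ge s!/2^s=\exp\big(\Omega(n^{1/4}\log n)\big).$$

The slow convergence of LZ78 is attributed in [1] to its sensitivity to bit flips, a phenomenon also studied in [14]. Theorem 5, proved in Appendix E, identifies a separate obstruction that would persist with exact samples from every level.

## V. Discussion

These results separate CTW from LZ78 in the same direction as the experiments of [1]. The separation is asymptotic, and Theorem 4 gives no useful numerical bound at $n=200$. It also needs polylogarithmically spaced thresholds, so it does not cover the spacing $0.5$ used in those experiments. Theorems 1 and 2 have no such restriction.

The lower bounds concern the NNSE estimator and not the counting problems themselves. We do not know whether the NNSE mixes in polynomial time for CTW, or whether a subexponential bound holds for LZ76.

## Appendix A: Ergodicity of the Original NNSE

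*Proof of Theorem 1.* Suppose the condition fails. Then levels equal to $\mathcal X$ accept every flip, and all other levels reject every flip. The parity of the total number of ones in the population evolves deterministically. Both parities occur in $\Omega$, so the chain is not ergodic.

Conversely, let $h$ be the largest index with $V_h\ne\mathcal X$, and let $a,a'\in V_h$ be adjacent. Since $P$ is doubly stochastic, it suffices to show that $PF=\lambda F$ with $|\lambda|=1$ forces $F$ to be constant. Put $G=F\circ\sigma$. Then $MG=\lambda F$ and $\|MG\|=\|G\|$. Equality in Jensen's inequality gives

$$G(y)=\lambda F(x)\quad\text{whenever }M(x,y)>0.\tag{5}$$

By symmetry of $M$, each of $F$ and $G$ takes equal values at $x$ and $x'$ whenever $M^2(x,x')>0$. Every $M_i^2$ has positive diagonal. Thus neither function changes when a single coordinate follows an $M_i$-walk of even length.

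For $i\le h$, every connected component of $V_i$ contains a string with a rejected flip. This supplies a loop, so $F$ and $G$ depend only on the component of $x_i$. For $i>h$, they depend only on the parity of $x_i$. Hence (5) gives $G=\lambda F\circ\theta$, where $\theta$ flips the first bit of each $x_i$ with $i>h$. In particular, $F$ and $G$ depend on the same coordinates.

Let $u\in V_0\times\dots\times V_h$, and suppose $\sigma_1,\dots,\sigma_h$ send $u$ to $(w,c)$ with $c\in V_h$. For $z\in V_h$ and $v\in\mathcal X^{m-h-1}$, all remaining exchanges succeed, so

$$G(u,z,v)=F(w,z,v,c).\tag{6}$$

The right side is the same for $z=a$ and $z=a'$, which have opposite parities. Therefore $G$, and hence $F$, is independent of $x_{h+1}$.

For $j\ge h+2$, the sweep always moves $x_j$ to position $j-1$, and its value affects nothing else. So if $F$ is independent of $x_{j-1}$, then $G$ is independent of $x_j$. By induction, $F$ is independent of all coordinates above $h$, and $F\circ\sigma=\lambda F$.

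We finish with the reference-state construction of [1]. Fix $z_0\in V_0$. Starting from any $x$, set $x_m=z_0$ and sweep, repeating $m$ times. Each copy of $z_0$ descends one level per sweep, so positions $0,\dots,m-1$ then hold $z_0$. Thus $\lambda^mF(x)=F(z_0,\dots,z_0)$, and $F$ is constant. ∎

## Appendix B: Error of the Size Estimates

For $j<m$ put $g_j(x)=\mathbf 1[x_{j+1}\in V_j]/r_j-1$ and $v_j=1/r_j-1$. The time average of $g_j$ is $\xi_j=\widehat r_j/r_j-1$. A subscript $I$ denotes a sum over $j\in I$, and $I_0=\{0,\dots,m-1\}$. Under $\mu$ the $g_j$ are independent, so

$$\mathbb E_\mu g_I=0,\qquad \|g_I\|^2=v_I,\qquad g_I\le v_I.\tag{7}$$

### A. Upper bound

*Proof of Theorem 2.* If $\Lambda=0$, the estimates are exact. Otherwise put $\rho=\sqrt{\tau\Lambda/T}$, which is small when $C$ is large. We first treat the stationary chain.

**Exponential moments.** Let $h\le1/4$ have mean zero and norm $s$. Then $e^h\le1.3$, $|e^h-1|\le1.3|h|$ and $\mathbb E_\mu e^h\le1+s^2$. For $\phi=c+\psi$ with $c$ constant and $\mathbb E_\mu\psi=0$, define $[\phi]=|c|+4s\|\psi\|$.

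The mean of $P^\tau(e^h\phi)$ has modulus at most $(1+s^2)|c|+1.3s\|\psi\|$. Its centered part has norm at most $0.65(s|c|+\|\psi\|)$. Consequently

$$[P^\tau(e^h\phi)]\le(1+4s^2)[\phi].$$

Iterating from $\phi=1$ shows that the exponential of a sum of $k$ values of $h$, taken $\tau$ steps apart, has mean at most $e^{4ks^2}$. Now take $h=\theta\tau g_I/T$ and apply Hölder's inequality over the residue classes of time modulo $\tau$. By (7),

$$\mathbb Ee^{\theta\xi_I}\le e^{4\theta^2\tau v_I/T}\qquad\text{if }\theta\ge0\text{ and }\theta\tau v_I/T\le1/4.\tag{8}$$

Letting $\theta\downarrow0$ gives $\mathbb E\xi_I^2\le8\tau v_I/T$. With $R=\sum_j\xi_j^2$, we obtain $\mathbb ER\le8\rho^2$ and $\mathbb E|\xi_{I_0}|\le\sqrt8\,\rho$.

**The maximum over levels.** Say that $Z\ge0$ has *scale* $\beta$ if $\mathbb Ee^{Z/\beta}\le e$. By convexity, scales add under sums, whatever the dependence. If $\beta\le1$, Jensen's inequality gives $\mathbb Ee^Z\le e^\beta$.

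Split $I_0$ at an index for which the intervals strictly to its left and right each have at most half of the $v$-weight. Repeat within these intervals. Let $\mathcal I_k$ consist of the intervals of generation $k\ge0$ and their splitting singletons. It has at most $2^{k+1}$ members, each with $v_I\le2^{-k}\Lambda$.

Put $W_k=\max(0,\max_{I\in\mathcal I_k}\xi_I)$. Using (8) with $\theta=2^{k/2}/\rho$ gives

$$\mathbb Ee^{\theta W_k}\le1+2^{k+1}e^4\le e^{k+5}.$$

Thus $W_k$ has scale $(k+5)2^{-k/2}\rho$.

Let $W$ be the maximum of $\xi_I$ over initial and final segments of $I_0$, including the empty one. Each such segment is a disjoint union using at most two members of each $\mathcal I_k$. Hence $W\le2\sum_kW_k$, and $W$ has scale $51\rho$.

**From sums to products.** We claim that

$$\mathcal E\le e^W-1+|\xi_{I_0}|+4R.\tag{9}$$

First, $\widehat N_i/N_i=\prod_{j\ge i}(1+\xi_j)\le e^W$. If $R\le1/4$, then $1+\xi_j\ge e^{\xi_j-\xi_j^2}$, so the product is at least $1-|\xi_{I_0}|-W-R$. If $R>1/4$, it is at least $0>1-4R$. This proves (9), and therefore $\mathbb E_\mu\mathcal E=O(\rho)$.

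**Other initial states.** As observed in [1], $\mathcal E\le2^n$ implies $\mathbb E\mathcal E\le\mathbb E_\mu\mathcal E+2^nd(T_0)$. Since $d(t)\le2^{-\lfloor t/\gamma\rfloor}$, this proves (i).

For (ii), couple the chain from time $T_0$ with a stationary copy, denoted by primes. In each block of $\gamma$ steps the two can be made to meet with probability at least $3/4$, and they stay together afterwards. The number $\zeta$ of steps until they meet satisfies

$$\mathbb Ee^{\zeta/\gamma}\le\frac{3e/4}{1-e/4}<e^2.$$

So $Z=\zeta(\Lambda+m)/T$ has scale $\beta=2\gamma(\Lambda+m)/T$. The range of $g_j$ has length $1/r_j$, which gives $\sum_j|\xi_j-\xi_j'|\le Z$. Inequality (9) holds for every trajectory, so

$$\mathcal E\le e^{W'+Z}-1+|\xi'_{I_0}|+Z+8R'+8Z^2.$$

When $51\rho+\beta\le1$, the right side has mean $O(\rho+\beta)$. This proves (ii). ∎

### B. Lower bound

*Proof of Theorem 3.* Here $\Omega$ is itself a cube. The step $M$ resamples a random set of its bits, each bit being included with probability $1/n$. Its eigenvalues on mean-zero functions lie in $[0,1-1/n]$, so $\tau\le n$.

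Shearer's inequality [15] states that a random set containing each coordinate with probability $p$ retains, on average, at least a fraction $p$ of the entropy. Together with convexity, it shows that $M$ contracts relative entropy to $\mu$ by the factor $1-1/n$. The sweep preserves relative entropy, which is initially $O(n^2)$. Pinsker's inequality gives $\gamma=O(n\log n)$.

Let $g=g_{I_0}$, solve $u-Pu=g$, and put $w=Su$. By the central limit theorem for finite ergodic chains and the delta method, $\sqrt T(\widehat N_0/N_0-1)$ converges in law to a centered normal variable with variance

$$\varsigma^2=\|u\|^2-\|Pu\|^2=\langle w,(I-M^2)w\rangle\ge\langle w,(I-M)w\rangle.$$

Divide the first $mb$ bits of a string $z$ into $m$ blocks of length $b$. Let $\phi(z)$ count its leading all-zero blocks, and set $\Phi(x)=\sum_i\phi(x_i)$. Since $S\Phi=\Phi$,

$$\langle\Phi,(I-M)w\rangle=\langle\Phi,g\rangle=\sum_{j<m}\big(\mathbb E_{\mu_j}\phi-\mathbb E_{\mu_{j+1}}\phi\big)=m-\sum_{j=1}^m2^{-bj}\ge\frac m2.$$

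Under $\mu_i$, the variable $J=\phi-(m-i)$ satisfies $\Pr(J\ge j)\le2^{-bj}$, so $\mathbb EJ^3\le52\cdot2^{-b}$. At most $bJ$ accepted flips decrease $\phi$, each by at most $J$. Level $0$ contributes nothing, and hence

$$\langle\Phi,(I-M)\Phi\rangle\le m\cdot\frac b{2n}\cdot52\cdot2^{-b}.$$

Cauchy–Schwarz for the form $I-M$ now gives $\varsigma^2\ge nm2^b/(104b)\ge n\Lambda/(104b)$. By Fatou's lemma, $\liminf\sqrt T\,\mathbb E\mathcal E\ge\varsigma\sqrt{2/\pi}$, which proves the claim. ∎

## Appendix C: Mixing Time for Regular Measures

Throughout, $K$ is $\Delta$-regular and the thresholds are admissible, so $m\le n$. We write $A\preceq B$ for $A\le2^{O(\Delta\log n)}B$. We build paths that resample one level while disturbing only $O(\log n)$ others at any moment, and then convert them into a contraction bound for $P$.

### A. Cooling and heating a string

Since $2^{-K}$ is a probability, $K$ is nondecreasing along prefixes and

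$$\#\{z\in\mathcal X:z\text{ extends }u,\ K(z)\le k\}\le2^{k-K(u)}.\tag{10}$$

It follows that

$$2^{K_i-3\Delta}\le N_i\le2^{K_i}.\tag{11}$$

The upper bound is (10) with $u$ empty. For the lower bound, pad each word of length $\lfloor K_i-2\Delta\rfloor$ and use (R1) and (R2). If this length is negative, use $N_i\ge1$. In particular, $r_i\ge2^{-6\Delta}$ and $N_{m-1}\le2^{n-1}$.

Call $y,z\in\mathcal X$ *$c$-close* if they share a prefix $u$ with $K(y),K(z)\le K(u)+c$. By (10), at most $(n+1)2^c$ strings are $c$-close to a given one. Any two strings in $V_0$ are $2\Delta$-close.

**Cooling.** We define $\mathsf C_l:\mathcal X\to V_l$ to be the identity on $V_l$. Suppose $z\notin V_l$. If $l\ge1$, keep the longest prefix $u$ of $z$ with $K(u)\le K_l-\Delta$, and pad it using (R2). If $l=0$, keep the empty prefix and choose a fixed element of $V_0$. In both cases $K(u)\ge K_l-2\Delta$, by (R1) or by $K_0\le2\Delta$.

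The strings $\mathsf C_lz$ and $\mathsf C_{l-1}z$ are either equal or share the prefix kept by $\mathsf C_{l-1}$. They are therefore $5\Delta$-close. Moreover,

$$\mu_i\{z:\mathsf C_lz=y\}\le2^{6\Delta}\mu_l(y)\qquad(l\le i,\ y\in V_l).\tag{12}$$

Indeed, a preimage other than $y$ extends the shortest prefix of $y$ with complexity at least $K_l-2\Delta$. By (10), there are at most $1+2^{K_i-K_l+2\Delta}$ preimages in $V_i$. Then (11) gives (12).

**Heating.** Fix $z$ and choose a uniform mask $v\in\mathcal X$. With probability at least $1/4$, the string $y=z\oplus v$ satisfies (R3) and lies outside $V_{m-1}$. Since $2^n(3/4)^{3n}<1$, some list of $3n$ masks contains a successful mask for every $z$. Fix one for each $z$.

The *heating path* of $z$ is $z*_ty$ for $t=n,\dots,0$. Each step changes at most one bit and changes $K$ by at most $\Delta$. The path lies in $z\oplus\mathcal A$, where $\mathcal A$ is a fixed set of at most $3n(n+1)$ partial masks.

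For $z\in V_j$, let $\mathsf H_jz$ be the first string on this path outside $V_{j-1}$, with $V_{-1}=\varnothing$. Because the thresholds are at least $\Delta$ apart, the path stays in $V_j$ up to and including $\mathsf H_jz$.

### B. Paths between populations

A *flip* joins two states of $\Omega$ that differ in one bit of one coordinate. Let $\mathcal G$ be the graph joining $x$ and $x'$ if either $x,x'$ or $\sigma x,\sigma x'$ differ by a flip.

For counting we use a second undirected graph $\mathcal R$ on $\Omega$. It joins $x$ to $\sigma^{\pm1}x$ and to each $\sigma_ix$. It also joins states that differ in one coordinate, if the two strings are $6\Delta$-close or differ by a mask in $\mathcal A$. Its degree is $2^{O(\Delta)}$.

Call a path *short* if it has $n^{O(1)}$ steps and stays within $\mathcal R$-distance $O(\log n)$ of its start.

**Lemma 1.** *The states $x$ and $\sigma_ix$ are joined by a short path in $\mathcal G$.*

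*Proof.* Write $(x_{i-1},x_i)=(y,z)$. We may assume $z\in V_{i-1}$. Obtain $x'$ and $x''$ from $x$ by replacing this pair with

$$(\mathsf H_{i-1}y,\ \mathsf H_{i-1}z)\qquad\text{and}\qquad(\mathsf H_{i-1}z,\ \mathsf H_iy),$$

respectively. Heating paths join $x$ to $x'$, and $\sigma_ix$ to $x''$, by flips.

Neither the sweep of $x'$ nor that of $x''$ makes exchange $i-1$. Only the sweep of $x'$ makes exchange $i$, and all other decisions agree. Therefore $\sigma x'$ and $\sigma x''$ differ in just one position, of index at least $i$. There they hold $\mathsf H_{i-1}y$ and $\mathsf H_iy$. The heating path of $y$ joins these strings inside $V_i$. Applying $\sigma^{-1}$ gives a path in $\mathcal G$ from $x'$ to $x''$.

The whole path has at most $5n$ steps and stays within bounded $\mathcal R$-distance of $x$. ∎

A *replacement* changes one coordinate $x_j$ into a $5\Delta$-close string of $V_j$.

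**Lemma 2.** *Every replacement is realized by a short path in $\mathcal G$.*

*Proof.* Let $y=x_j$ and $z\in V_j$ be $5\Delta$-close through the prefix $u$, and let $p$ be a common padding. Follow $y*_tp$ for $t=n,\dots,|u|$, and then $z*_tp$ for $t=|u|,\dots,n$. This takes at most $2n$ flips. Every string on the way is $6\Delta$-close to $y$ and has complexity at most $K_j+\Delta$.

If $j=m$, this performs the replacement. If $j<m$ and $x_{j+1}\in V_j$, apply $\sigma_{j+1}$, make these flips at level $j+1$, and apply $\sigma_{j+1}$ again. Call these two cases *direct*.

In general we must first arrange that $x_{j+1}\in V_j$. Say that position $l>j$ carries a *pebble* when it holds $\mathsf C_{l-1}x_l$ in place of its original string $x_l$. Imagine a permanent pebble at $m+1$. If $l+1$ carries a pebble, then placing or removing a pebble at $l$ is a direct replacement.

We use Bennett's recursion [9]. Suppose $l'>l$ carries a pebble and no position strictly between them does. If $l'=l+1$, toggle $l$ directly. Otherwise toggle their midpoint from $l'$, toggle $l$ from the midpoint, and toggle the midpoint from $l'$ again. This uses at most $3^{\lceil\log_2m\rceil}$ direct replacements and $O(\log n)$ pebbles at a time.

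Pebble $j+1$ in this way, replace $x_j$, and remove the pebble. Expanding each exchange by Lemma 1 gives a short path. ∎

### C. A Poincaré inequality

Let $\mathcal D_i(f)=\mathbb E_\mu\sum_{x'}(f(x)-f(x'))^2$, where the sum is over flips of coordinate $i$. Put $\mathcal D=\sum_i\mathcal D_i$.

**Lemma 3.** *Every real $f$ satisfies $\operatorname{Var}_\mu f\preceq\mathcal D(f)+\mathcal D(S^{-1}f)$.*

*Proof.* Let $X\sim\mu$ and $Y\sim\mu_j$ be independent. Let $X^j$ be $X$ with coordinate $j$ changed to $Y$. The Efron–Stein inequality [16] states that

$$\operatorname{Var}_\mu f\le\frac12\sum_j\mathbb E\big(f(X)-f(X^j)\big)^2.\tag{13}$$

For $j=0$, one replacement leads from $X$ to $X^j$. For $j\ge1$, we move *labels* between positions. The label $X_i$ has home $i$ for $i\ge1$, and the label $Y$ has home $j$. A position $l$ carrying the label $z$ holds the string $\mathsf C_lz$.

Labels $z,z'$ at positions $l-1,l$ are exchanged in three moves. Replace $\mathsf C_lz'$ by $\mathsf C_{l-1}z'$, apply $\sigma_l$, and replace $\mathsf C_{l-1}z$ by $\mathsf C_lz$.

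Begin by replacing $X_0$ with $\mathsf C_0Y$, which puts the label $Y$ at position $0$. Transpose the labels at $0$ and $j$. Finally replace $\mathsf C_0X_j$ with $X_0$. The result is $X^j$.

For the transposition we use the recursion of [7]. To transpose positions $i<k$ with $k-i\ge2$, let $l$ be their midpoint and transpose $(i,l)$, $(l,k)$, $(i,l)$ in turn. Induction on $k-i$ gives three properties.

1. At most $3^{\lceil\log_2(k-i)\rceil}$ adjacent exchanges are made.
2. At most $\lceil\log_2(k-i)\rceil$ interior positions are disturbed at any time, since each layer of recursion adds only its midpoint.
3. All movement stays in $[i,k]$, and only the label starting at $i$ ever rises above its starting position.

Let $X=Z_0,Z_1,\dots,Z_L=X^j$ be the states between these operations, where $L=n^{O(1)}$ is deterministic. For $0<s<L$, the coordinates of $Z_s$ are independent. No label is above its home, and all but $O(\log n)$ are at home. By (12), every $Z_s$ has density at most $2^{O(\Delta\log n)}$ with respect to $\mu$.

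By Lemmas 1 and 2, a short path joins $Z_s$ to $Z_{s+1}$. Let $\Gamma(x)$ be the sum of $(f(x)-f(x'))^2$ over the $\mathcal G$-neighbors of $x$. Cauchy–Schwarz gives

$$\big(f(Z_s)-f(Z_{s+1})\big)^2\le n^{O(1)}\sum_{x\in\mathcal B(Z_s)}\Gamma(x),$$

where $\mathcal B(\cdot)$ is an $\mathcal R$-ball of a fixed radius $O(\log n)$. Each state lies in at most $2^{O(\Delta\log n)}$ such balls, and $\mu$ is uniform. Therefore

$$\mathbb E\big(f(Z_s)-f(Z_{s+1})\big)^2\preceq\mathbb E_\mu\Gamma\le\mathcal D(f)+\mathcal D(S^{-1}f).$$

Apply Cauchy–Schwarz over $s$ and substitute in (13). ∎

### D. Contraction of the chain

Put $\delta(f)=\|f\|^2-\|Mf\|^2$. The $M_i$ act as commuting symmetric contractions, so

$$\delta(Mf)\le\delta(f),\qquad \langle f,(I-M_i^2)f\rangle\le\delta(f).$$

Also $\langle f,(I-M_i)f\rangle=(1-\eta)\mathcal D_i(f)/(2n)$. To compare $\mathcal D$ with $\delta$, we must control eigenvalues near $-1$.

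Let $i<m$, and let $A$ be the adjacency matrix of the cube $\mathcal X$. Its eigenvalue on constants is $n$, and all others are at most $n-2$. Since $N_i\le2^{n-1}$, a function $\phi$ supported on $V_i$ satisfies $(\mathbb E|\phi|)^2\le\frac12\mathbb E\phi^2$ under the uniform measure on $\mathcal X$. Hence

$$|\langle\phi,A\phi\rangle|\le\langle|\phi|,A|\phi|\rangle\le(n-1)\mathbb E\phi^2.$$

The matrix $M_i$ is a nonnegative diagonal matrix plus the restriction of $(1-\eta)A/n$. Thus $I+M_i\ge I/n$, and

$$\mathcal D_i(f)\preceq\delta(f)\qquad(i<m).\tag{14}$$

For the top level, write $x=(u,z)$ with $z=x_m$, and let $\chi(z)=\pm1$ be the parity of $z$. The Fourier expansion in $z$ gives

$$g(u,z)=g_0(u)+\chi(z)\psi(u)+e(u,z),$$

where $e$ contains the degrees $1,\dots,n-1$. Let $\Pi g=\chi\psi$. On these intermediate degrees, the eigenvalues of $M_m$ have modulus at most $1-2(1-\eta)/n$. So $\|e\|^2\preceq\delta(g)$. Since $\mathcal D_m(g)\le4n(\|\Pi g\|^2+\|e\|^2)$, we get

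$$\mathcal D(g)\preceq\delta(g)+\|\Pi g\|^2.\tag{15}$$

The parity component is controlled by the sweep, as in Appendix A. Take $g=Sf$, and suppose $\sigma_1,\dots,\sigma_{m-1}$ send $u$ to $(w,c)$. Then $g(u,z)=f(w,z,c)$ for $z\in V_{m-1}$. For adjacent $z,z'\in V_{m-1}$ it follows that

$$4\psi(u)^2\le3\Big[\big(f(w,z,c)-f(w,z',c)\big)^2+e(u,z)^2+e(u,z')^2\Big].$$

Every string of $V_{m-2}$ has a neighbor in $V_{m-1}$ on its heating path. By (11), there are thus at least $N_{m-2}\ge2^{n-8\Delta}$ such ordered pairs. Sum over all of them and average over $u$. Since $u\mapsto(w,c)$ is a bijection,

$$4N_{m-2}\|\Pi g\|^2\le3\cdot2^n\big[\mathcal D_{m-1}(f)+2n\|e\|^2\big].$$

With (14), this yields

$$\|\Pi Sf\|^2\preceq\delta(f)+\delta(Sf).\tag{16}$$

Now let $h_0$ have mean zero, put $h_{k+1}=SMh_k$, and set

$$E=\delta(h_0)+\delta(h_1)+\delta(h_2)=\|h_0\|^2-\|h_3\|^2.$$

Applying (16) to $Mh_0$ and $Mh_1$ gives $\|\Pi h_1\|^2\preceq E$ and $\|\Pi h_2\|^2\preceq E$. Since $\Pi$ commutes with $M$, also $\|\Pi Mh_1\|^2\preceq E$. By (15), both $\mathcal D(Mh_1)$ and $\mathcal D(h_2)$ are $\preceq E$. Lemma 3 applied to $h_2$, for which $S^{-1}h_2=Mh_1$, now gives

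$$\|h_3\|^2\le\|h_2\|^2\le B\big(\|h_0\|^2-\|h_3\|^2\big),\qquad B=2^{O(\Delta\log n)}.$$

As $SM=SPS^{-1}$, we conclude that $\|P^3\|_0^2\le B/(B+1)$. Hence $P$ is ergodic and $\tau=O(B)$. By (3), $\gamma\le2^{O(\Delta\log n)}$, which proves the first part of Theorem 4. ∎

## Appendix D: Regularity of CTW

The recursion (2) makes sense for any multiset of at most $n$ observations. Adding an observation multiplies each affected $E_s$ by $(a_s+\frac12)/(a_s+b_s+1)$, or by its counterpart with $b_s$. By induction up the tree,

$$\text{adding one observation multiplies }Q\text{ by a factor in }[1/(2n),1].\tag{17}$$

Let $L_s=\max_\theta\theta^{a_s}(1-\theta)^{b_s}$. We use the standard bound $L_s/(2\sqrt n)\le E_s\le L_s$ from [11]. Since $L_s\le L_{0s}L_{1s}$ and $Q_s\ge E_s/2$ at every node,

$$\tfrac12Q_{0s}Q_{1s}\le Q_s\le9n\,Q_{0s}Q_{1s}\qquad(|s|<D).$$

For a full context tree of depth at most $D$, with internal nodes $J$ and leaves $\partial J$, this gives

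$$2^{-|J|}\prod_{s\in\partial J}Q_s\le Q\le(9n)^{|J|}\prod_{s\in\partial J}Q_s.\tag{18}$$

Put $\ell=\lceil\log_2(n+1)\rceil+1$ and $k=2\ell-1\le D$.

**Condition (R1).** At the root, $Q(u)\ge2^{-|u|}/(4\sqrt n)$. The bound on increments is (17).

**Condition (R2).** Two strings, extended to the left by zeros, contain at most $2n+1<2^\ell$ distinct words of length $\ell$. Choose a word $w$ of this length absent from both, and let $p$ be the first $n$ bits of $www\cdots$.

Let $\mathcal W$ be the set of length-$k$ windows of this periodic sequence. It has at most $\ell$ members. Each contains $w$ and determines the next bit of the sequence. Let $J$ be the set of their proper suffixes, so that $|J|\le\ell k$ and $\mathcal W\subseteq\partial J$.

Let $z$ be either string. Start with the observations of $z|_t$. None reaches a node of $\mathcal W$, so $Q_s=1$ there. Add the observations of $z*_tp$ at positions after $t+k$. These all reach $\mathcal W$, and each node of $\mathcal W$ sees only one bit value. Thus $Q_s\ge1/(4\sqrt n)$ on $\mathcal W$, and the other leaves are unchanged.

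Use (18) before and after this addition. Then add the at most $k$ remaining observations using (17). We obtain

$$K(z*_tp)-K(z|_t)\le\ell k\log_2(18n)+\ell\log_2(4\sqrt n)+k\log_2(2n)=O(\log^3n).$$

**Condition (R3).** Let $q=2\ell+1$, so that $2^q\ge8n^2$. Call $y$ *good* if its length-$q$ windows are pairwise distinct and differ from the $n$ length-$q$ contexts of $z$. For uniform $y$, each possible coincidence has probability $2^{-q}$, including coincidences of overlapping windows. So $y$ fails to be good with probability at most $\frac32n^22^{-q}<\frac14$.

Let $y$ be good. Delete the observations at positions $t,\dots,t+q$ from both $z*_ty$ and $z*_{t-1}y$. The earlier observations of the two strings are identical. The later ones agree in their bit and in their length-$q$ context, which is a window of $y$. Hence all counts agree down to depth $\min(q,D)$.

If $D>q$, each node at depth $q$ either sees identical observations in the two strings or sees exactly one observation in each. In the second case $Q_s=1/2$, whatever the deeper context. So, for every $D$, the two root values agree after the deletion. By (17),

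$$|K(z*_ty)-K(z*_{t-1}y)|\le(q+1)\log_2(2n).$$

Thus CTW is $\Delta$-regular with $\Delta=O(\log^3n)$, uniformly in $D$. Appendix C gives $\gamma\le\exp(O(\log^4n))$ and $\Lambda+m\le n2^{6\Delta}$. Theorem 2(ii) completes the proof of Theorem 4. ∎

## Appendix E: The Lowest Levels of LZ78

*Proof of Theorem 5.* The $j$th factor has length at most $j$, so a string of length $n=k(k+1)/2$ has at least $k$ factors. Equality holds exactly when each factor extends its predecessor by one bit. Hence $N_0=2^k$.

Put $h=k+1-s$ and choose $y=y_1\cdots y_h$. Concatenate $y|_1,\dots,y|_h$. Then append, in any order, the $s$ words

$$y_1\cdots y_{j-1}\overline{y_j},\qquad h-s<j\le h,$$

where the bar complements a bit. These $k+1$ words are the LZ78 factors of their concatenation, whose length is

$$\frac{(k+1)(k+2)}2-s^2=n+(k+1-s^2).$$

The excess over $n$ lies between $0$ and $2s$. The last factor has length at least $k+2-2s>2s$, because $k+1\ge s^2\ge4s$. Truncating to $n$ bits therefore leaves $k+1$ factors, with the first $k$ intact. These determine $y$ and the chosen order, so we obtain $2^hs!$ distinct strings.

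Let $j$ be the last index with $V_j=V_0$. Then $V_{j+1}$ contains all these strings, and

$$r_j\le\frac{2^k}{2^hs!}=\frac{2^{s-1}}{s!}.$$

At stationarity, a union bound gives $\Pr(\widehat r_j>0)\le Tr_j$. If $\widehat r_j=0$, then $\widehat N_0=0$ and $\mathcal E\ge1$. Thus $\mathbb E_\mu\mathcal E\ge1-Tr_j$, and an expected error of at most $1/2$ requires $T\ge s!/2^s$. A guarantee from every initial state implies the same guarantee at stationarity, by averaging. ∎
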